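# Two-Task Inequalities: A Short Proof of the GRAM Partition Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuned models can be merged with less loss if they are first sorted into groups with similar update subspaces. Wu and Pan (2026) support their method, GRAM, with a three-part theorem: the $k$-means++ partition has expected projection error within $8(\ln K+2)$ of the optimum, while random grouping and global merging both pay for the angles between latent groups. Their proof imports the Euclidean $k$-means++ theorem and adds a spectral computation and a second metric on subspaces. We prove all three parts from first principles, **including the $k$-means++ guarantee**. The geometry reduces to two inequalities about a pair of tasks, each a few lines long. The resulting bounds have better constants and need no restriction on the spread of the groups.

## 1 Introduction

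Model merging replaces $T$ task-specific weight updates by a few shared ones. When a group of tasks shares one rank-$r$ basis, each task loses the part of its update outside that basis. GRAM (Wu and Pan, 2026) limits this loss by forming $K$ groups with $k$-means++ in the chordal distance. Its main quantitative guarantee is their Theorem B.4, which bounds the errors of the $k$-means++, random and one-block partitions.

The existing proof leaves the chordal geometry twice. For the upper bound, it passes to unconstrained Euclidean $k$-means and cites Arthur and Vassilvitskii (2007), whose theorem carries the difficulty. For the lower bounds, it finds the spectrum of a sum of two projectors, applies Ky Fan's theorem, and moves from prototypes to tasks through the Procrustes metric.

Neither detour is needed. In both directions it suffices to compare two tasks with one arbitrary basis and then sum over pairs. This note makes three contributions:

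1. **One Lemma for Every Seed.** The triangle inequality alone controls the first seed and all later seeds together (Lemma A.1). Centroids and the Euclidean relaxation drop out.
2. **Lower Bounds from One Operator Norm.** Two displayed lines replace the spectral computation and the Procrustes argument (Lemma A.2).
3. **The Theorem at Full Strength.** The factor $8$ becomes $7$, the loss $4\sqrt{r\epsilon}$ becomes $2\sqrt{2r\epsilon}$, and the hypothesis on $\epsilon$ disappears (Theorem A.3).

## 2 Related Work

**Analyses of $k$-Means++.** Arthur and Vassilvitskii (2007) combine a lemma for a uniform seed, a lemma for a weighted seed, and a double induction. Dasgupta (2013) replaces the induction by a potential function, giving the simplest complete earlier proof we know. Grunau et al. (2022, §2.1) explain it informally: each wasted seed pays the average cost of a cluster that has no seed. Our charging step is a direct rigorous version of that explanation.

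**Sharper Constants.** Makarychev et al. (2020) obtain $5(\ln K+2)$ by symmetrizing over pairs of points, followed by an extreme-point argument and the centroid identity. We borrow the symmetrization, but bound each pair by a product that can be summed at once. Reddy (2026) determines the exact Euclidean ratio by also tracking repeated visits to a cluster. Kaplan and Naori (2026) reach leading constants of about $2.618$ in Euclidean space and $4.383$ in general metrics by splitting the sampling weights. These bounds are sharper than ours, and each adds steps to the classical analysis.

**Subspace Geometry.** The projector description of the chordal distance appears in Conway et al. (1996). The norm estimate in Lemma A.2 is the easy half of the classical identity $\|P+Q\|=1+\|PQ\|$ for nonzero orthogonal projectors (Duncan and Taylor, 1976). Penalizing pairs from different latent groups and counting mixed blocks both follow Wu and Pan (2026).

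## 3 Preliminaries

**Chordal distance.** A *frame* is a $d_{\rm out}\times r$ matrix with orthonormal columns. For frames $U,B$, put

$$
d_c^2(U,B)=r-\|B^\top U\|_F^2=r-\langle UU^\top,BB^\top\rangle=\tfrac12\|UU^\top-BB^\top\|_F^2. \tag{1}
$$

Thus $d_c^2\le r$, and $d_c$ satisfies the triangle inequality.

**Merging objective.** As in the theorem of Wu and Pan, task $i\in[T]$ has update $\Delta W_i=\sigma U_iV_i^\top$, where $\sigma>0$ and $U_i,V_i$ have $r$ orthonormal columns. The error of a partition $\pi$ of $[T]$ is

$$
\mathrm{Err}(\pi)=\sum_{A\in\pi}\min_B\sum_{i\in A}\|(I-BB^\top)\Delta W_i\|_F^2,
$$

with $B$ ranging over frames. Each inner summand equals $\sigma^2d_c^2(U_i,B)$, so

$$
\mathrm{Err}(\pi)=\sigma^2\Phi(\pi),\qquad \Phi(\pi)=\sum_{A\in\pi}c(A),\qquad c(A)=\min_B\sum_{i\in A}d_c^2(U_i,B).
$$

Splitting a block cannot raise the error, because each piece may keep the old basis. The error falls strictly if some piece has a better basis. This observation holds for arbitrary updates, and it is the statement and proof of their Theorem B.1.

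**Seeding.** Write $w(A)=\sum_{i\in A}w(i)$. Start from $w_0\equiv r$. For $t=0,\dots,K-1$, draw a seed $s_{t+1}\in[T]$ with probability proportional to $w_t$, and set

$$
w_{t+1}(j)=\min\{w_t(j),\,d_c^2(U_{s_{t+1}},U_j)\}.
$$

Since $d_c^2\le r$, this is exactly $k$-means++, including its uniform first draw. If all weights vanish, the remaining seeds are arbitrary. Each $\sqrt{w_t}$ is a minimum of a constant and distance functions, so $w=w_t$ satisfies

$$
\sqrt{w(j)}\le\sqrt{w(i)}+d_c(U_i,U_j)\qquad\text{for all }i,j. \tag{2}
$$

The partition $\pi_{++}$ sends each task to a nearest seed. Using the seeds as bases gives $\Phi(\pi_{++})\le w_K([T])$.

## 4 Method: Summing over Pairs of Tasks

The proof has three stages. Formal statements are in Appendix A and complete proofs are in Appendix B.

**(1) A block with a seed is cheap.** The expected weight of a block after its first seed is a sum over ordered pairs (seed, task). We add the two orders of each pair and bound the result by products of one task's weight and the other's optimal cost. The double sum then factors.

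**(2) Repeated seeds pay for the other blocks.** The number of optimal blocks left without a seed equals the number of seeds that land in an already seeded block. Charging these seeds gives a harmonic sum.

**(3) Separated tasks cannot share a basis.** Two separated prototypes, placed side by side, form a matrix of small operator norm. No frame can capture both of them, or two tasks close to them.

## 5 Comparison

Table 1 compares this proof with the shortest complete route we know, namely that of Wu and Pan with Dasgupta's argument supplying the theorem they cite.

*Table 1: Ingredients of the two proofs.*

| Step | Earlier route | This note |
|---|---|---|
| Passage to Euclidean $k$-means | Compare Euclidean and Fréchet means | Not needed |
| First seed | Separate lemma, from the centroid identity | No separate case |
| Weighted seed | Reduce to the first-seed lemma by averaging | One pair inequality |
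| Repeated seeds | Increments of a potential | The same charge, summed directly |
| Two subspaces | Block diagonalization and Ky Fan's theorem | One operator norm |
| Prototypes to tasks | Procrustes metric and a condition on $\epsilon$ | Cauchy–Schwarz |
| Global merge | Multipartite matching | Cyclic shift |

## 6 Conclusion

The GRAM partition error bounds follow from two inequalities about pairs of tasks and one charging argument. None of the cited results is assumed in the proof.

**Limitations.** The simplification lies mainly in the geometry, since the idea that produces the logarithm is the known one. The constant $7$ is not optimal. Like the original theorem, ours concerns the best basis for each block, rather than the merged update that GRAM deploys.

## References

- D. Arthur and S. Vassilvitskii. $k$-means++: The advantages of careful seeding. *SODA*, 2007.
- J. H. Conway, R. H. Hardin, and N. J. A. Sloane. Packing lines, planes, etc.: Packings in Grassmannian spaces. *Experimental Mathematics* 5, 1996.
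- S. Dasgupta. Algorithms for $k$-means clustering. Lecture notes, UC San Diego, 2013.
- J. Duncan and P. J. Taylor. Norm inequalities for $C^*$-algebras. *Proc. Roy. Soc. Edinburgh A* 75, 1976.
- C. Grunau, A. A. Özüdoğru, V. Rozhoň, and J. Tětek. A nearly tight analysis of greedy $k$-means++. arXiv:2207.07949, 2022.
- H. Kaplan and D. Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544, 2026.
- K. Makarychev, A. Reddy, and L. Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. *NeurIPS*, 2020.
- A. Reddy. The exact approximation ratio of $k$-means++. arXiv:2611.14573, 2026.
- D. Wu and S. Pan. GRAM: Group-wise rank-aware model merging via subspace alignment. arXiv:2610.29110, 2026.

## A Theoretical Analysis

**Lemma A.1 (One seed).** *Let $w:[T]\to[0,\infty)$ satisfy (2). For every $A\subseteq[T]$,*

$$
\sum_{i,j\in A}w(i)\min\{w(j),d_c^2(U_i,U_j)\}\le 7\,w(A)\,c(A).
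$$

**Latent-group model.** The $T=mG$ tasks form $G\ge2$ groups of size $m\ge2$. Group $g$ has a prototype frame $Q_g$, and task $i$, in group $g(i)$, satisfies $d_c^2(U_i,Q_{g(i)})\le\epsilon$. All principal angles between distinct prototypes are at least $\phi_{\min}\in(0,\pi/2]$. Equivalently, $\|Q_g^\top Q_h\|_2\le\cos\phi_{\min}$ for $g\ne h$. Put

$$
\alpha=1-\cos\phi_{\min},\qquad \gamma=r\alpha-2\sqrt{2r\epsilon}.
$$

Take $K=G$. Let $\pi^*$ be an optimal partition into $K$ nonempty blocks; allowing fewer blocks does not lower the optimum. Let $\pi_{\rm rand}$ be a uniformly random partition into blocks of size $m$, and let $\pi_{\rm global}=\{[T]\}$.

**Lemma A.2 (One separated pair).** *If $g(i)\neq g(j)$, then $d_c^2(U_i,B)+d_c^2(U_j,B)\ge\gamma$ for every frame $B$.*

**Theorem A.3 (Partition error bounds).** *In the latent-group model, for every $\epsilon\ge0$:*

1. *($k$-means++.)*
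$$\mathbb E[\mathrm{Err}(\pi_{++})]\le7(\ln K+2)\,\mathrm{Err}(\pi^*)\le7(\ln K+2)\,\sigma^2T\epsilon.$$
2. *(Random partition.)*
$$\mathbb E[\mathrm{Err}(\pi_{\rm rand})]\ge G\Bigl(1-G\big/\tbinom Tm\Bigr)\sigma^2\gamma.$$
3. *(Global merge.)*
$$\mathrm{Err}(\pi_{\rm global})\ge\tfrac T2\,\sigma^2\gamma.$$

Theorem B.4 of Wu and Pan has $8$ in place of $7$, $\lfloor T/2\rfloor$ in place of $T/2$, and $r\alpha-4\sqrt{r\epsilon}$ in place of $\gamma$. Its lower bounds also assume $\epsilon\le r\alpha/4$. Since $r\alpha-4\sqrt{r\epsilon}\le\gamma$ and errors are nonnegative, Theorem A.3 implies it.

**Corollary A.4 (Error chain).** *If $\epsilon\le r\alpha^2/(64(\ln K+2))$, then*

$$
\mathbb E[\mathrm{Err}(\pi_{++})]<\mathbb E[\mathrm{Err}(\pi_{\rm rand})]\le\mathrm{Err}(\pi_{\rm global}).
$$

This range contains $\epsilon\le r\alpha^2/(128\,m\ln K)$, so their Corollary B.5 follows as well.

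## B Proof Details

### B.1 Proof of Lemma A.1

Let $B$ attain $c(A)$. Take $i,j\in A$ with $w(i)\le w(j)$, and write

$$
p=\sqrt{w(i)},\quad q=\sqrt{w(j)},\quad a=d_c(U_i,B),\quad b=d_c(U_j,B),\quad \delta=d_c(U_i,U_j).
$$

Then $\delta\le a+b$ and $p\le q\le p+\delta\le2\max\{p,\delta\}$. Hence

$$
\begin{aligned}
p\min\{q,\delta\}&\le p\,\delta\le qa+pb,\\
q\min\{p,\delta\}&\le\min\{q,2p\}\,\delta\le qa+2pb.
\end{aligned}
$$

Square, add, and apply Cauchy–Schwarz:

$$
p^2\min\{q^2,\delta^2\}+q^2\min\{p^2,\delta^2\}\le(2+5)(q^2a^2+p^2b^2).
$$

This inequality is symmetric in $i$ and $j$, so it holds on all of $A\times A$. Summing it gives twice the claimed inequality. ∎

### B.2 Proof of Lemma A.2

Let $M=[\,Q_{g(i)}\mid Q_{g(j)}\,]$. The matrix $M^\top M$ is the identity plus two off-diagonal blocks of norm at most $\cos\phi_{\min}$, so $\|M\|_2^2\le1+\cos\phi_{\min}$. Therefore

$$
d_c^2(Q_{g(i)},B)+d_c^2(Q_{g(j)},B)=2r-\|M^\top B\|_F^2\ge2r-r\|M\|_2^2\ge r\alpha.
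$$

By (1) and Cauchy–Schwarz, replacing a prototype $Q$ by its task $U$ lowers the corresponding term by

$$
\langle UU^\top-QQ^\top,\,BB^\top\rangle\le\sqrt{2\epsilon}\,\sqrt r.
$$

Making both replacements proves the lemma. ∎

### B.3 Proof of Theorem A.3

**Proof of part (1).** Consider the $K$ blocks of $\pi^*$ after $t$ draws. Let $h_t$ be the total $w_t$-weight of the blocks that contain a seed. Let $u_t$ be the number of unseeded blocks and $\mu_t$ their average weight, with $\mu_t=0$ if $u_t=0$. Let $I_t$ be the indicator that $s_{t+1}$ falls in an already seeded block.

*Step 1 (seeded blocks are cheap).* Fix a block $A$. Condition on the event that its first seed is $s_{\tau+1}$, and on the earlier seeds. If $w_\tau(A)>0$, that seed equals $i\in A$ with probability $w_\tau(i)/w_\tau(A)$. By Lemma A.1, $w_{\tau+1}(A)$ then has conditional mean at most $7c(A)$. This is also true if $w_\tau(A)=0$. Weights never increase, so summing over blocks gives

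$$
\mathbb E[h_t]\le7\,\Phi(\pi^*)\qquad\text{for every }t.
$$

*Step 2 (the average does not grow in expectation).* Condition on the first $t$ seeds and on $I_t$. If $I_t=1$, the unseeded blocks stay the same, so $\mu_{t+1}\le\mu_t$. Suppose $I_t=0$. We may assume $u_t\ge2$ and $\mu_t>0$, since otherwise $\mu_{t+1}=0$. The draw removes one unseeded block, chosen in proportion to its weight. By Cauchy–Schwarz, the expected weight of that block is $\sum w_t(A)^2/\sum w_t(A)\ge\mu_t$, with sums over unseeded blocks. So $\mu_{t+1}$ has conditional mean at most $(u_t\mu_t-\mu_t)/(u_t-1)=\mu_t$. Thus $(\mu_t)$ is a supermartingale.

*Step 3 (charging the repeats).* There are $K$ seeds and $K$ blocks, so $u_K=\sum_{t=1}^{K-1}I_t$. For $1\le t<K$,

$$
\mathbb E[I_t\mu_K]\le\mathbb E[I_t\mu_{t+1}]\le\mathbb E[I_t\mu_t]\le\frac{\mathbb E[I_t\,w_t([T])]}{K-t}=\frac{\mathbb E[h_t]}{K-t}.
$$

The first two inequalities come from Step 2, since $I_t$ is determined by the first $t+1$ seeds. The third uses $u_t\ge K-t$, and the equality is the sampling rule. Now $\Phi(\pi_{++})\le w_K([T])=h_K+u_K\mu_K$, so Step 1 yields

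$$
\mathbb E[\Phi(\pi_{++})]\le7\Bigl(1+\sum_{t=1}^{K-1}\frac1{K-t}\Bigr)\Phi(\pi^*)\le7(\ln K+2)\,\Phi(\pi^*).
$$

Finally, the latent groups with their prototypes as bases show that $\Phi(\pi^*)\le T\epsilon$. ∎

**Proof of part (2).** By Lemma A.2, a block $A$ that meets two latent groups has $c(A)\ge\gamma$. Every other block has $c(A)\ge0$. Each of the $G$ random blocks is a uniform $m$-subset of $[T]$, and exactly $G$ such subsets lie within one latent group. Linearity of expectation gives the bound. ∎

**Proof of part (3).** Number the tasks group by group, modulo $T$. Then $i$ and $i+m$ always lie in different groups. Summing Lemma A.2 over these $T$ ordered pairs gives $2\sum_i d_c^2(U_i,B)\ge T\gamma$ for every frame $B$. ∎

### B.4 Proof of Corollary A.4

The right inequality holds because splitting never raises the error.

For the left one, the hypothesis gives $\epsilon\le r\alpha^2/128$, and hence $\gamma\ge\frac34r\alpha$. Generate $\pi_{\rm rand}$ by placing the tasks uniformly at random on $G$ directed cycles of length $m$. The successor of a given task lies in another latent group with probability $(T-m)/(T-1)\ge\frac12$. Apply Lemma A.2 to every such task and its successor, using the optimal basis of their block. Each task occurs in at most two of these pairs, so

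$$
\mathbb E[\Phi(\pi_{\rm rand})]\ge\tfrac14T\gamma\ge\tfrac{12}{64}\,Tr\alpha.
$$

Since $0<\alpha\le1$, part (1) gives $\mathbb E[\Phi(\pi_{++})]\le\frac7{64}Tr\alpha$, which is strictly smaller. ∎
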